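# Saturated Witnesses: A Short Proof that ISI Finds Every Actual Cause

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a particular outcome requires identifying the facts that brought it about. The Halpern–Pearl (HP) definition makes these actual causes precise, and the Iterative Sub-Instance (ISI) algorithm of Reyd, Diaconescu and Dessalles enumerates them by working backward through the causal graph. The published proof of its correctness builds a chain of subproblems for each cause and maintains a nine-part invariant along it. We give a shorter proof of the full theorem. We first enlarge the witness until every unforced variable differs from its actual value. We then show, by examining a deepest subproblem compatible with this intervention, that ISI finds a restriction of it. The argument also gives a tight bound on the backtracking depth needed for exact identification.

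## 1 Introduction

Actual causation asks why an outcome occurred in one given situation. Under the modified HP definition (Halpern, 2015), a cause is a minimal set of variables whose change would cancel the outcome while other variables, the witness, keep their actual values. Finding all causes thus involves a search over both causes and witnesses.

Reyd et al. (2026) split this search into local subproblems. Their ISI algorithm assigns the parents of the target, then repeatedly replaces some of the changed variables by their parents. Their main theorem states that the exact version of ISI returns precisely the HP-causes. The difficult part is completeness: ISI continues only from interventions that already cancel the target, and it must be shown that this requirement never cuts off a cause.

We make two contributions. (1) We give a self-contained proof of this theorem, for the same algorithm and the same class of models. Its core is one extremal argument, Lemma 2 in Appendix A. (2) We deduce that $h-1$ backtracking steps suffice to find every cause, where $h$ is the length of a longest directed path ending at the target. This bound is tight. The published bound is the number of variables minus one.

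The algorithm and the theorem are due to Reyd et al., and enlarging the witness is a known device (Section 3). What is new here is the restriction lemma and its proof, which replace the chain construction and its invariants.

## 2 Background

We recall the necessary notions, using a standard example.

**Example 1 (Rock throwing).** Two accurate throwers, Suzy and Billy, aim at a bottle. Suzy's rock arrives first and breaks it, so Billy's rock hits nothing.

### 2.1 Structural Causal Models

We use structural causal models (SCMs; Pearl, 2009) with a fixed context, which we absorb into the equations.

**Definition 1 (SCM in a context).** A model consists of a finite set $\mathcal V$ of variables with finite domains, a directed acyclic graph on $\mathcal V$, and an equation $Z=F_Z(\mathrm{Pa}(Z))$ for each $Z\in\mathcal V$. Here $\mathrm{Pa}(Z)$ is the set of parents of $Z$, and $\mathrm{Pa}(S)=\bigcup_{Z\in S}\mathrm{Pa}(Z)$. One variable $T$ is the *target*.

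We treat assignments as sets of variable–value pairs, so $a\subseteq b$ means that $a$ is a restriction of $b$. An *intervention* $a$ assigns values to a set $\mathrm{var}(a)\subseteq\mathcal V\setminus\{T\}$, and is said to *force* these variables. Its *outcome* $v^a$ is the unique assignment of $\mathcal V$ that extends $a$ and satisfies the equation of every unforced variable. It is obtained by evaluating the variables in topological order. The *actual values* are $v^*=v^{\emptyset}$.

For interventions $a$ and $a'$,

$$a\subseteq a'\subseteq v^a\quad\Longrightarrow\quad v^{a'}=v^a, \tag{1}$$

because $v^a$ then extends $a'$ and satisfies every equation that $a'$ leaves in place. This is the composition property of Galles and Pearl (1998).

### 2.2 Actual Causation and the HP-Definition

An intervention $a$ *cancels* the target if $v^a_T\neq v^*_T$. Its *counterfactual variables* are

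$$\mathrm{Ctf}(a)=\{Z\in\mathrm{var}(a): a_Z\neq v^*_Z\}.$$

The other forced variables form its *witness*. If $\mathrm{Ctf}(a)=\emptyset$, then $v^a=v^*$ by (1). Hence a canceling intervention always has a counterfactual variable.

**Definition 2 (HP-cause).** A pair $(C,c)$ *satisfies AC1–AC2* if some canceling intervention $a$ has $\mathrm{Ctf}(a)=C$ and $a|_C=c$. Let

$$\mathcal A=\{\mathrm{Ctf}(a): a\text{ cancels the target}\}.$$

The *HP-causes* are the inclusion-minimal members of $\mathcal A$ (condition AC3).

This is the definition used by Reyd et al. (2026, Appendix G), including their convention that $T$ belongs to neither cause nor witness. AC1 is automatic, since the cause and the effect are both read at their actual values.

> **Illustration.** Example 1 has Boolean variables for the two throws, the two hits and the shattering. The equations are $ST=BT=1$, $SH=ST$, $BH=BT\wedge\neg SH$ and $BS=SH\vee BH$. The intervention $\{ST\leftarrow0,\ BH\leftarrow0\}$ cancels the target $BS$. Thus $\{ST\}$ is a cause, with witness $\{BH\}$.

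## 3 Related Work

The relevant work falls into two families: algorithms with exactness guarantees, and normal forms for witnesses.

### 3.1 Exact HP-Cause Identification

The closest work is the original proof of Reyd et al. (2026, Appendix G), the only proof of the ISI theorem that we know. It follows the outcome of a canceling intervention backward from the target, and uses a "region lemma" to verify cancellation along the way. We retain their idea of reading values from that outcome. Our cancellation check is the special case of their lemma that we need, and we prove it in place.

Woydt et al. (2026) prove completeness for a different backward algorithm, TrAC, using inclusion-minimal witnesses. Their candidate sets are generated from the graph alone, so their result does not address ISI's requirement of cancellation at every intermediate step. Strobel et al. (2026) give an exact branch-and-bound algorithm for Boolean SCMs that feed a neural network. Earlier, Eiter and Lukasiewicz (2006) used graph decompositions to obtain tractable cases for an earlier HP definition.

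### 3.2 Normal Forms for Witnesses

Halpern and Pearl (2005, Proposition A.1) show, for their definition, that the variables outside the contingency set can be assumed to change value. For the modified definition, the SAT procedure of Ibrahim et al. (2019) returns all unchanged variables as the witness. We use the same normalization and call it *saturation*.

## 4 The ISI Algorithm and its Correctness

### 4.1 Intuition

Fix a canceling intervention $b$, and add to its witness every unforced variable that keeps its actual value. Each variable is now either forced by $b$ or changed by it. This matches the two things ISI can do with a variable it has just assigned: keep it forced, or, provided its value is not the actual one, backtrack to its parents.

So $b$ tells ISI what to do: keep the variables that $b$ forces and backtrack from the others. When nothing is left to backtrack from, ISI holds a restriction of $b$.

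### 4.2 Subproblem Construction

**Definition 3 (Exact ISI; Reyd et al., 2026).** A *subproblem* is a triple $(L,I,r)$. It consists of a set $L$ of settled variables, a set $I$ of free variables, and an intervention $r$. We always write $R=\mathrm{var}(r)$. A *solution* is a canceling intervention $a\supseteq r$ with $\mathrm{var}(a)=I\cup R$.

The *search tree* has root $(\{T\},\mathrm{Pa}(T),\emptyset)$. A node $(L,I,r)$ has one child for each solution $a$ and each non-empty $S\subseteq I\cap\mathrm{Ctf}(a)$, namely

$$L'=L\cup S,\qquad I'=\mathrm{Pa}(S)\setminus(L\cup I\cup R),\qquad r'=a|_{(I\cup R)\setminus S}. \tag{2}$$

The *depth* of a node is the number of such expansions leading to it from the root. ISI visits the whole tree and returns the inclusion-minimal members of

$$\mathcal F=\{\mathrm{Ctf}(a): a\text{ is a solution of some node}\}.$$

Only the notation differs from the original. There, $r$ is stored as its counterfactual part $(R_C,r_C)$ and its witness $R_W$, and a solution $a$ is likewise stored as $(C,c,W)$. Since $C\cup W=I\cup R$ and $S\subseteq I$, the original formula $I'=\mathrm{Pa}(S)\setminus(C\cup W\cup L')$ agrees with (2).

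### 4.3 Correctness Guarantees

**Theorem (ISI correctness).** *The search tree is finite and has depth at most $|\mathcal V|-1$. Moreover:*

1. *(Soundness.) For every solution $a$ of a node, the pair $(\mathrm{Ctf}(a),\,a|_{\mathrm{Ctf}(a)})$ satisfies AC1–AC2.*
2. *(Completeness.) If $C$ is an HP-cause and $(C,c)$ satisfies AC1–AC2, then some node has a solution $a$ with $\mathrm{Ctf}(a)=C$ and $a|_C=c$.*
3. *(Exactness.) The inclusion-minimal members of $\mathcal F$ are exactly the HP-causes.*

Appendix A contains the proof and the improved depth bound.

> **Illustration.** Saturating $\{ST\leftarrow0,\ BH\leftarrow0\}$ adds $BT\leftarrow1$, leaving only $SH$ and $BS$ unforced. Its outcome gives the root the solution $\{SH\leftarrow0,\ BH\leftarrow0\}$. ISI keeps $BH$ and backtracks from $SH$, so the child has $I=\{ST\}$. That child has the solution $\{ST\leftarrow0,\ BH\leftarrow0\}$, a restriction of the saturated intervention.

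## 5 Discussion

### 5.1 Comparison with the Original Proof

Unwinding our extremal choice gives the same branch of the tree as the chain of Reyd et al. The saving is in what must be established about it.

Their proof defines the settled, free, deviating and non-deviating sets at every stage by a simultaneous recursion. It proves nine assertions about them by induction, including an argument that the deviating set never becomes empty. A further lemma shows that the chain ends at the cause.

After saturation, the deviating and non-deviating sets need not be tracked. It is enough to ask of a node that $r\subseteq b$ and that $b$ force nothing in $L$. We examine a single such node, and the only fact we need about earlier nodes is Lemma 1, which does not depend on the cause. Non-emptiness follows from cancellation by (1).

### 5.2 Limitations

Like the original theorem, our result concerns exact ISI on deterministic acyclic models with finite domains. It says nothing about the beam-search, sampling or block-decomposition variants. The depth bound does not limit the width of the tree, which can be exponential.

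## 6 Conclusion

Every saturated canceling intervention has a restriction that ISI finds. Completeness and exactness follow from this fact and the minimality of causes. The same argument determines how far ISI must backtrack to remain exact.

## Appendix A: Proofs of Theorems

The proofs use only Definitions 1–3 and property (1).

### A.1 Subproblems and Termination

**Lemma 1 (Shape of a node).** *At every node, the sets $L,I,R$ are pairwise disjoint, $T\in L$, and $\mathrm{Pa}(L)\subseteq L\cup I\cup R$.*

**Proof.** This holds at the root, since $T\notin\mathrm{Pa}(T)$. An expansion moves $S$ from $I$ to $L$ and moves the rest of $I$ to $R$. The new $I$ consists of those parents of $S$ that were in none of the three sets. All three properties are therefore preserved. ∎

Each expansion strictly enlarges $L$, so the depth is at most $|\mathcal V|-1$. Each node has finitely many children, so the tree is finite.

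### A.2 The Restriction Lemma

**Definition 4 (Saturation).** A canceling intervention $b$ is *saturated* if $v^b_Z\neq v^*_Z$ for every $Z\notin\mathrm{var}(b)$.

Any canceling intervention $b$ can be made saturated: force, at its actual value, each unforced $Z$ with $v^b_Z=v^*_Z$. The target is not among these variables, and by (1) the outcome does not change. The counterfactual variables and their values do not change either.

**Lemma 2 (Restriction lemma).** *For every saturated canceling intervention $b$, some node has a solution $a\subseteq b$.*

**Proof.** Write $v=v^b$. Choose a deepest node $(L,I,r)$ such that

$$r\subseteq b\qquad\text{and}\qquad L\cap\mathrm{var}(b)=\emptyset. \tag{3}$$

One exists because the root satisfies (3) and the tree is finite. Put $a=v|_{I\cup R}$.

*The intervention $a$ is a solution.* It extends $r$, since $r\subseteq b\subseteq v$. Suppose that $v^a$ and $v$ differ somewhere on $L$, and let $Z$ be the first such variable of $L$ in a topological order. By Lemma 1, each parent of $Z$ is an earlier member of $L$ or belongs to $I\cup R$. So $v^a$ and $v$ agree on $\mathrm{Pa}(Z)$. Neither $a$ nor $b$ forces $Z$, so its equation gives it the same value in both, a contradiction. As $T\in L$, we obtain $v^a_T=v_T\neq v^*_T$.

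*The intervention $a$ is a restriction of $b$.* Let $S=I\setminus\mathrm{var}(b)$. By saturation, $S\subseteq I\cap\mathrm{Ctf}(a)$. If $S$ were non-empty, then $a$ and $S$ would define a child. This child would satisfy (3): $b$ forces nothing in $L\cup S$, and it forces all of $(I\cup R)\setminus S$ to the values in $v$. That contradicts the choice of a deepest node. Hence $S=\emptyset$, so $I\cup R\subseteq\mathrm{var}(b)$ and $a\subseteq b$. ∎

### A.3 Soundness

**Proof of part 1.** A solution is by definition a canceling intervention, so its pair satisfies AC1–AC2. In particular, $\mathcal F\subseteq\mathcal A$. ∎

### A.4 Completeness

**Proof of part 2.** Take a canceling intervention $b$ with $\mathrm{Ctf}(b)=C$ and $b|_C=c$, and saturate it. Lemma 2 gives a solution $a\subseteq b$. Then $\mathrm{Ctf}(a)\subseteq C$ and $\mathrm{Ctf}(a)\in\mathcal A$. Since $C$ is minimal in $\mathcal A$, we have $\mathrm{Ctf}(a)=C$, and $a|_C=b|_C=c$. ∎

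### A.5 Exactness

**Proof of part 3.** Every HP-cause lies in $\mathcal F$ by part 2, and it is minimal there because $\mathcal F\subseteq\mathcal A$. Conversely, let $M$ be minimal in $\mathcal F$. As a member of the finite family $\mathcal A$, it contains an HP-cause. That cause lies in $\mathcal F$, so it equals $M$. ∎

This completes the proof of the theorem.

### A.6 Backtracking Depth

**Corollary 3.** *Let $h\geq1$ be the largest number of edges in a directed path ending at $T$. The theorem remains true if the search tree is cut off below depth $h-1$. For every $h$, there is a model in which depth $h-1$ is needed.*

**Proof.** Since $I'\subseteq\mathrm{Pa}(I)$ in (2), every free variable of a node of depth $k$ starts a path of $k+1$ edges to $T$.

Let $k$ be the depth of the node chosen in Lemma 2. Its set $L$ contains a variable $Z$ that starts a path of $k$ edges to $T$: take $T$ if $k=0$, and otherwise any variable settled by the last expansion. By (3), $b$ does not force $Z$, so $v^b_Z\neq v^*_Z$ by saturation. An unforced variable without parents keeps its actual value, so $Z$ has a parent. Thus $k+1\leq h$. Lemma 2 therefore holds in the truncated tree, and the proofs of parts 1–3 apply unchanged.

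For tightness, take the Boolean chain $X_h\to\dots\to X_1\to T$, where $X_h=1$ and every other variable copies its parent. The set $\{X_h\}$ is an HP-cause. A solution at depth $k$ forces only variables within $k+1$ edges of $T$, so this cause is not found before depth $h-1$. ∎
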